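\documentclass[11pt]{article}
\usepackage{bm,amsmath,amsfonts}
\title{Generalized $k$-Means in GLMs Can Have Exponentially Long Cycles with Two Clusters and Two Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\qed{\hfill$\diamondsuit$}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\begin{document}
\maketitle

\begin{abstract}
The generalized $k$-means algorithm of Zhang and Lin groups GLMs by sending all objects, in one sweep, to the clusters that give them the largest $p$-values. We show that it admits no general convergence guarantee. For normal, Poisson and logistic regression, we construct models with $N$ objects, two slopes, object-specific designs and polynomially many observations. With probability at least $0.99$, the algorithm run with $k=2$ from its own initialization enters a cycle of $2^{\Omega(N)}$ partitions. The order of the exponent is the largest possible. The true number of clusters in these models exceeds two, as happens during a search over $k$. Deciding whether the algorithm stops, given the data and the first seed, is PSPACE-hard, and it is PSPACE-complete for normal regression. Under a common design and normal errors of known variance, the sweep is the simultaneous form of Hartigan's method for ordinary $k$-means. There we obtain cycles of length $2^{N^{\Omega(1)}}$ with four clusters in four dimensions, starting from suitably chosen seeds. These cycles survive perturbations of inverse polynomial size.
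\end{abstract}

\section{Introduction}
\label{sec:introduction}

A hypothesis test can serve as a dissimilarity measure between statistical models. Zhang and Lin~\cite{zhang2021} use this idea to cluster generalized linear models (GLMs). Each object is a regression data set, and it is tested against each current cluster for equality of the slopes. The objects then move to the clusters with the largest $p$-values, and the new partition is the input of the next sweep. The procedure is run for a range of $k$, and an information criterion selects one of the results. The consistency theory in~\cite{zhang2021} presumes that a partition is available for every $k$. To extend it to a guarantee for the algorithm, one would have to show that the sweeps settle down in some sense. This article determines how badly that can fail.

The two classical $k$-means iterations always stop, because they decrease a sum of squares. Lloyd's method~\cite{lloyd1982} moves all points to their nearest centers at once. Hartigan's method~\cite{hartigan1975,telgarsky2010} moves one point at a time, and it removes the point from its own cluster before comparing. The algorithm of~\cite{zhang2021} takes the simultaneous moves from the first and the leave-one-out comparison from the second, so neither argument covers it. Batched and parallel forms of Hartigan's method have recently been studied for ordinary $k$-means~\cite{hogwild2026,raff2026}, and experiments in~\cite{hogwild2026} examine how often the simultaneous form falls into a loop. One might hope that all such loops are short. For instance, threshold rules with symmetric weights have period at most two under simultaneous updating~\cite{goles1980}.

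Several lower bounds are known for the classical iterations on $N$ points in dimension $d$. Lloyd's method can take exponential time in the plane~\cite{vattani2011}, and computing its outcome is PSPACE-hard~\cite{roughgarden2016}. Hartigan's method has exponentially long sequences of moves on the line~\cite{manthey2023}, and its outcome is PSPACE-hard to compute even for $k=2$~\cite{manthey2024}. In each of these results, $k$ or $d$ grows with $N$. For fixed $k$ and $d$, Lloyd's method takes polynomial time~\cite{inaba1994}. So does Hartigan's method in expectation, once the points are perturbed by Gaussian noise of inverse polynomial size~\cite{manthey2023}.

We obtain lower bounds in which $k$ and the dimension are both fixed and noise is present. For normal, Poisson and logistic regression with two slopes and object-specific designs, we construct models on which the algorithm with $k=2$ enters a cycle of $2^{\Omega(N)}$ partitions with probability at least $0.99$. The responses are drawn from the model, the sample size is polynomial in $N$, and the initialization is that of~\cite{zhang2021}. The models have more than two true clusters. We also show that it is PSPACE-hard to decide whether the algorithm stops on given data from a given first seed. For ordinary $k$-means with $k=d=4$ and prescribed seeds, we show that simultaneous Hartigan sweeps can have period $2^{N^{\Omega(1)}}$, even after a small perturbation.

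The construction uses pairs of objects that lie between two large groups. The members of a pair can exchange clusters at every sweep, and the phase of this oscillation stores one bit. One special object makes the two clusters take turns at being insensitive to their other members. This breaks the symmetry behind the period-two theorem, and the pairs can then run a Turing machine. Some ingredients are borrowed. Storing a tape in two stacks is classical~\cite{hopcroft1979}, as is computing with clocked threshold networks~\cite{orponen1996}. Our memory is overwritten through nested thresholds, as in the wiping-out property of Preisach hysteresis~\cite{mayergoyz1991}, which was used to simulate stacks in~\cite{frydrych2026}. Our contribution is a network that communicates through a single number, and its realization by leave-one-out tests.

Section~\ref{sec:method} describes the algorithm and the construction. Section~\ref{sec:asymptotic} proves the lower bounds for GLMs. Section~\ref{sec:application} applies the construction to ordinary $k$-means, and Section~\ref{sec:discussion} comments on the scope of the results.

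\section{Method}
\label{sec:method}

Section~\ref{subsec:algorithm} states the algorithm. Section~\ref{subsec:network} defines a simple class of programs and converts them to threshold networks. Section~\ref{subsec:specification} converts a network to a collection of regression models.

\subsection{The Algorithm}
\label{subsec:algorithm}

Object $i\in\{1,\dots,N\}$ has $n_0$ independent responses $y_{ij}$ and fixed covariates ${\bm x}_{ij}\in\mathbb{R}^2$. The canonical parameter is $\eta_{ij}=\alpha_i+{\bm x}_{ij}^\top{\bm\beta}_i$. The cumulant function $b(\eta)$ is $\eta^2/2$, $e^\eta$ or $\log(1+e^\eta)$ for normal (with variance one), Poisson or logistic regression, respectively. Only the slopes are clustered, which is the unsaturated problem of~\cite{zhang2021}. For a nonempty set $C$ of objects, let
\[
D(C)=\inf_{{\bm\beta},(\alpha_i)}2\sum_{i\in C}\sum_{j=1}^{n_0}\left\{b(\alpha_i+{\bm x}_{ij}^\top{\bm\beta})-y_{ij}(\alpha_i+{\bm x}_{ij}^\top{\bm\beta})\right\}.
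\]
If $C\setminus\{i\}$ is nonempty, the likelihood ratio statistic for equal slopes in $i$ and $C\setminus\{i\}$ is
\begin{equation}
\label{eq:T}
T(i,C)=D(C\cup\{i\})-D(C\setminus\{i\})-D(\{i\}).
\end{equation}
Its $\chi^2_2$ $p$-value is $p(i,C)=e^{-T(i,C)/2}$. If the normal variance is treated as unknown, the $F$-test gives
\begin{equation}
\label{eq:F}
p(i,C)=\{1+T(i,C)/{\rm SSE}\}^{-df/2},
\end{equation}
where ${\rm SSE}$ is the residual sum of squares of $C\cup\{i\}$ under the alternative and $df=(n_0-1)|C\cup\{i\}|-4$. We thus have four \emph{versions}, three with the likelihood ratio test and one with the $F$-test.

For $k=2$, Algorithm~1 of~\cite{zhang2021} proceeds as follows.
\begin{enumerate}
\item \emph{Initialization.} Draw a first seed $i_1$ uniformly at random. The second seed $i_2$ minimizes $p(i,\{i_1\})$. Every other object joins the seed that gives it the larger $p$-value.
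\item \emph{Sweep.} Compute $p(i,C)$ for all objects and both current clusters. Each cluster retains the member with the largest $p$-value, or its only member. All other objects move to the cluster that gives them the larger $p$-value.
\end{enumerate}
We say that the algorithm \emph{stops} if some sweep changes nothing. Ties are broken by index. As described in~\cite{zhang2021}, the updated clusters are first used in the following sweep. Our results concern this simultaneous update, and not an implementation that refits after every single move.

\subsection{Programs and Threshold Networks}
\label{subsec:network}

A \emph{program} acts on two arrays $L,R\in\{0,1\}^m$, which are initially zero. Let $W$ be the number of ones in $L$ minus the number of ones in $R$. The program has finitely many nodes, each of parity $0$ or $1$. It begins at a node $v_0$ of parity $0$, and it ends if it reaches a designated accepting node. Every non-accepting node $v$ does two things.

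First, it chooses a successor of the opposite parity. The successor is either fixed, or one of two nodes according to whether $W>\tau(v)$, where $\tau(v)\in[-m,m]$ is a half-integer. Second, it may send one \emph{pulse}. For $1\le j\le m$, the pulse $(L,j)$ overwrites $L_j,\dots,L_m$, and the pulse $(R,j)$ overwrites $R_1,\dots,R_j$. A node of parity $0$ writes ones and a node of parity $1$ writes zeros. We require that $v_0$ has a fixed successor and sends $(L,1)$. Let $v_t$ and $W_t$ be the node and the value of $W$ at the beginning of step $t$, and let $t^*\le\infty$ be the time at which the accepting node is reached.

A \emph{network} has two offsets $o^0,o^1$ and finitely many units $\nu$, each with two weights $u_\nu^0,u_\nu^1$ and a threshold $\theta_\nu$. A unit \emph{rests} at time $t$ if $s_\nu(t)=0$ and \emph{fires} if $s_\nu(t)=1$. All units rest at time $0$. With $\pi=t\bmod 2$, the dynamics are
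\begin{equation}
\label{eq:network}
Y(t)=o^\pi+\sum_\nu u_\nu^\pi s_\nu(t),\qquad
s_\nu(t+1)=I\{s_\nu(t)=0,\ u_\nu^\pi Y(t)>\theta_\nu\}.
\end{equation}

Given a program, let $S\ge2$ be the larger of $m$ and the number of nodes, and put $\mu=1/(8S)$. List the nodes in the following order: those that send $(L,j)$, by nondecreasing $j$ and with $v_0$ first; the non-accepting nodes without a pulse; those that send $(R,j)$, by nondecreasing $j$; and the accepting node. Give them the consecutive codes $c(v)=-3S,-3S+1,\dots$, all of which are at most $-2S-1$. The network has three kinds of units.

\emph{Memory units.} For each cell of $L$, there is a half-integer $\xi\in(-3S,-2S)$ such that a non-accepting node $v$ overwrites the cell exactly when $c(v)<\xi$. The cell receives a unit with $u^0=u^1=\mu$ and $\theta=\mu\xi$. For each cell of $R$, there is such a $\xi$ with the condition $c(v)>\xi$. The cell receives a unit with $u^0=u^1=-\mu$ and $\theta=-\mu\xi$.

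\emph{Alarm units.} There are two units with $u^0=u^1=\mu$ and $\theta=\mu\xi$, where $\xi$ is the code of the accepting node minus $1/2$.

\emph{Control units.} Let $I_v=(c(v)-1/2,c(v)+1/2)$, except that $I_{v_0}$ extends to $-\infty$. For $\pi\in\{0,1\}$, define a step function $\Psi_\pi$ as follows. If $y\in I_v$ for a non-accepting node $v$ of parity $\pi$, then $\Psi_\pi(y)$ is the code of the successor that $v$ chooses when $W=(-1)^\pi\{y-c(v)\}/\mu$. Elsewhere, $\Psi_\pi(y)=c(v_0)$. This function has at most $2S$ jumps. Their locations $\xi$ lie in $[-3S+1/2,-2S]$ and have the form $c(v)+1/2$ or $c(v)+(-1)^\pi\mu\tau(v)$. Their heights $\Delta$ are integers with $1\le|\Delta|\le S$. Except at finitely many points of these two forms,
\begin{equation}
\label{eq:step}
\Psi_\pi(y)=o^{1-\pi}+\sum_{\Delta>0}\Delta\, I\{y>\xi\}+\sum_{\Delta<0}|\Delta|\, I\{y<\xi\}
\end{equation}
for a constant $o^{1-\pi}$, which we take as the offset. It satisfies $|o^{1-\pi}|\le5S^2$. Each jump receives a control unit \emph{of class $\pi$} with
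\[
u^\pi=\mu\,{\rm sgn}(\Delta),\qquad u^{1-\pi}=|\Delta|,\qquad\theta=\mu\xi\,{\rm sgn}(\Delta).
\]
The network has at most $6S+2$ units, and all of them have $|\theta|\le3/8$.

\subsection{Specification}
\label{subsec:specification}

We first describe each object by a slope ${\bm\beta}_i$ and a positive definite information matrix ${\bf J}_i$. Define
\[
f_i({\bm\beta})=({\bm\beta}-{\bm\beta}_i)^\top{\bf J}_i({\bm\beta}-{\bm\beta}_i),\qquad
D_0(C)=\min_{\bm\beta}\sum_{i\in C}f_i({\bm\beta}),
\]
and $T_0(i,C)=D_0(C\cup\{i\})-D_0(C\setminus\{i\})$. Let ${\bm e}=(1,0)^\top$, $\delta=S^{-K_1}$ and $\varepsilon=\delta^3$, where $K_1$ is a large integer constant. A \emph{light object} with parameters $(h,a^+,a^-)$ is defined by
\begin{equation}
\label{eq:light}
{\bf J}=\varepsilon\begin{pmatrix}1&\delta(a^--a^+)/2\\ \delta(a^--a^+)/2&1\end{pmatrix},\qquad
{\bf J}{\bm\beta}={\varepsilon\over2}\begin{pmatrix}\varepsilon h\\ \delta(a^++a^-)\end{pmatrix}.
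\end{equation}
Light objects come in pairs. The first member has the parameters in Table~\ref{tab:pairs}, and the second has their negatives. There are two exceptions. The second member of each alarm pair has $h=2$. The first member of the clock pair, denoted by $P$, has $\delta^{-1}$ added to the lower right entry of ${\bf J}$, which changes neither ${\bm\beta}$ nor ${\bf J}{\bm\beta}$.

\begin{table}[ht]
\caption{\label{tab:pairs}Parameters of the first member of each pair.}
\begin{center}
\begin{tabular}{cccc}\hline
Pair & $h$ & $a^+$ & $a^-$\\\hline
Unit $\nu$ & $-1-\delta^2\theta_\nu/2$ & $u_\nu^0/2$ & $-u_\nu^1/2$\\
Offset & $-2$ & $-o^0-\sum_\nu u_\nu^0/2$ & $o^1+\sum_\nu u_\nu^1/2$\\
Clock & $-1/2$ & $0$ & $0$\\\hline
\end{tabular}
\end{center}
\end{table}

Let $M$ be $100$ times the number of light objects. We add $M$ \emph{anchors} with slope ${\bm e}$ and $M$ with slope $-{\bm e}$, all with ${\bf J}={\bf I}/M$. Then $N=O(S)$, and a fraction $200/201$ of the objects are anchors. For large $K_1$,
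\begin{equation}
\label{eq:bounds}
N\le\delta^{-1},\qquad\delta^4{\bf I}\preceq{\bf J}_i\preceq\delta^{-2}{\bf I},\qquad\|{\bm\beta}_i\|\le1.
\end{equation}

Consider a partition $\{C^+,C^-\}$ in which $C^\pm$ contains all anchors with slope $\pm{\bm e}$. A pair is \emph{at home} if its first member is in $C^-$ and its second is in $C^+$. It is \emph{exchanged} in the reverse case. The partition \emph{encodes time $t$} if the pairs of the units that fire at time $t$ are exchanged, the clock pair is exchanged when $t$ is odd, and all remaining pairs are at home.

It remains to choose the designs. Let $\rho=\delta^{K_2}$ for a large integer constant $K_2$, and let $r=2\rho^{-5}$. Round the entries of $({\bf J}_i/2)^{1/2}$ to multiples of $\rho$, and call the resulting columns ${\bm v}_{i1}$ and ${\bm v}_{i2}$. Put ${\bm v}_{i3}=-{\bm v}_{i1}$ and ${\bm v}_{i4}=-{\bm v}_{i2}$. Object $i$ has $r$ observations at each of the four points $\rho{\bm v}_{il}$, so that $n_0=4r$. Its true intercept is $0$ and its true slope is ${\bm\beta}_i$.

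We call the responses \emph{regular} if, for all $i$ and $l$, the mean $\bar y_{il}$ of the $r$ responses at $\rho{\bm v}_{il}$ is within $\rho^2$ of $b'(\rho{\bm v}_{il}^\top{\bm\beta}_i)$. In the normal model, we also require their mean squared deviation from $\bar y_{il}$ to be within $\rho^2$ of $1$.

\section{Asymptotic Properties}
\label{sec:asymptotic}

We verify the construction in four lemmas and then derive the lower bounds. A \emph{machine} is a fixed deterministic one-tape Turing machine that either accepts or runs forever. Its head starts at the first cell, moves at every step, and never leaves the $\ell$ cells that hold the input and its end markers.

\begin{lem}
\label{lem:program}
For a machine and an input on $\ell$ cells, one can build in polynomial time a program with $\ell\le m\le S=O(\ell)$ that accepts if and only if the machine accepts. The successive configurations of the machine are represented during the run of the program, and each can be recovered from the node and the arrays that represent it.
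\end{lem}

\noindent
{\bf Proof.} Let the alphabet be $\{1,\dots,g\}$ and let $m=g\ell$. Symbol $a$ in tape cell $i$ is represented by a one at index $g(i-1)+a$. When the head is at cell $q$, the cells $i<q$ are stored in $L$, the cells $i>q$ are stored in $R$, and all other entries are zero. The node records $q$, the state and the scanned symbol. Nodes without a pulse are inserted wherever a change of parity is needed.

Suppose that the machine writes $a$ and moves right, and put $j=g(q-1)+a$. Send $(L,j)$ at parity $0$ and then $(L,j+1)$ at parity $1$. This adds a single one to $L$, at index $j$, after which $W=2q-\ell$. For $a'=1,\dots,g$ in turn, send $(R,gq+a')$ at parity $1$ and test at the next node whether $W$ has increased. The first $a'$ for which it has is the symbol of cell $q+1$. At that moment this symbol has been removed from $R$, and the step is complete.

For a move to the left, send $(R,j)$ at parity $0$ and $(R,j-1)$ at parity $1$, after which $W=2q-\ell-2$. Then send $(L,g(q-2)+a')$ at parity $1$ for $a'=g,\dots,1$ until $W$ decreases. Each position $q$ needs a bounded number of nodes. The program begins by erasing the ones written by $v_0$ and inserting the input cells $\ell,\ell-1,\dots,2$ into $R$ as above. This needs $O(\ell)$ further nodes. \qed

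\begin{lem}
\label{lem:network}
For the network of Section~\ref{subsec:network}, the following hold at every finite time $t\le t^*$, where $\pi=t\bmod2$.
\begin{enumerate}
\item[(a)] $Y(t)=c(v_t)+(-1)^t\mu W_t$ if $t\ge1$, and $Y(0)\le c(v_0)$.
\item[(b)] The state of a memory unit is the bit in its cell if $t$ is even, and the complement of that bit if $t$ is odd.
\item[(c)] The alarm units and the control units of class $\pi$ rest.
\item[(d)] Every unit satisfies $|u^\pi Y(t)-\theta|\ge(u^\pi)^2/4+\mu^2/4$.
\end{enumerate}
If $t^*<\infty$, then both alarm units fire at time $t^*+1$.
\end{lem}

\noindent
{\bf Proof.} We first derive (d) from (a). Since $|\mu W_t|\le1/8$, we have $Y(t)<-2S$. Since $W_t$ is an integer and each $\tau(v)$ is a half-integer, $Y(t)$ is at distance at least $\mu/2$ from every $\xi$ used in the construction. For the memory units, the alarm units and the control units of class $\pi$, we have $|u^\pi|=\mu$ and $|u^\pi Y(t)-\theta|=\mu|Y(t)-\xi|\ge\mu^2/2$. For a control unit of the other class,
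\begin{equation}
\label{eq:silent}
\theta-u^\pi Y(t)\ge2S|\Delta|-3/8\ge\Delta^2/4+1.
\end{equation}
This proves (d).

We prove (a)--(c) by induction. The function $\Psi_1$ takes the value $c(v_0)$ on $I_{v_0}$, so~\eqref{eq:step} gives $Y(0)=o^0\le c(v_0)$. Parts (b) and (c) are clear at time $0$. Assume that the claims hold at some $t<t^*$. Then $Y(t)\in I_{v_t}$, and the alarm units do not fire.

If $v_t$ does not overwrite a cell, its unit has $u^\pi Y(t)>\theta$ and changes state, which preserves the bit. If $v_t$ overwrites the cell, its unit rests at time $t+1$. This represents a one when $t$ is even and a zero when $t$ is odd. Thus (b) holds at time $t+1$. As $L$ and $R$ have equal length, the memory units contribute $(-1)^{t+1}\mu W_{t+1}$ to $Y(t+1)$.

By~\eqref{eq:silent}, the control units of class $1-\pi$ rest at time $t+1$, which gives (c). Those of class $\pi$ rest at time $t$, so their states at time $t+1$ are the indicators in~\eqref{eq:step} at $y=Y(t)$. Together with the offset, they contribute $\Psi_\pi(Y(t))=c(v_{t+1})$. This gives (a). Finally, $Y(t^*)$ exceeds the $\xi$ of the alarm units, so they fire at time $t^*+1$. \qed

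\medskip
Below, $O_S(x)$ denotes a quantity whose norm is at most $S^Kx$, where $K$ is an absolute constant that does not depend on $K_1$. Hence $O_S(\delta)$ can be made smaller than any prescribed negative power of $S$ by increasing $K_1$.

\begin{lem}
\label{lem:sweeps}
Let $K_1$ be a sufficiently large constant. Suppose that the first seed is an anchor and that, for some $\lambda>0$,
\begin{equation}
\label{eq:close}
\left|-2\lambda^{-1}\log p(i,C)-T_0(i,C)\right|<\delta^9/2
\end{equation}
whenever $C\setminus\{i\}$ is nonempty. Then the partition after $t$ sweeps encodes time $t$ for every finite $t\le t^*$. The algorithm stops if and only if $t^*<\infty$.
\end{lem}

\noindent
{\bf Proof.} Every comparison that we use will be decided by a gap of at least $\delta^9$ in $T_0$. By~\eqref{eq:close}, the smaller value of $T_0$ then has the larger $p$-value. It never matters which anchor of a given side is chosen as a seed or is retained.

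Let $C$ consist of some anchors with slope $\pm{\bm e}$ and a set $E$ of light objects. Put ${\bf J}_C=\sum_{j\in C}{\bf J}_j$ and
\[
{\bm G}=\sum_{j\in E}{\bf J}_j({\bm\beta}_j\mp{\bm e})=\varepsilon\sum_{j\in E}(\varepsilon h_j/2\mp1,\ \delta a_j^\pm)^\top,
\]
where we used~\eqref{eq:light}. The minimum that defines $D_0(C)$ is attained at $\pm{\bm e}+{\bf J}_C^{-1}{\bm G}$, and
\begin{equation}
\label{eq:exact}
D_0(C)=\sum_{j\in E}f_j(\pm{\bm e})-{\bm G}^\top{\bf J}_C^{-1}{\bm G}.
\end{equation}
For a light object, ${\bm\beta}_i=O_S(\delta)$, and~\eqref{eq:light} also gives
\begin{equation}
\label{eq:f}
f_i(\pm{\bm e})=\varepsilon\{1+O_S(\delta^2)\},\qquad f_i(-{\bm e})-f_i({\bm e})=2\varepsilon^2h_i.
\end{equation}

\emph{Initialization.} Against a single anchor, $T_0$ is $0$ for an anchor of the same side, $2/M$ for an anchor of the other side, and at most $2\varepsilon$ for a light object. The second seed is therefore an opposite anchor, and each anchor joins the seed of its own side. By~\eqref{eq:exact}, the statistic of a light object against the seed at $\pm{\bm e}$ is $f_i(\pm{\bm e})-\varepsilon^2\{M+O_S(\delta^2)\}$. Since $|h_i|\ge1/2$, it follows from~\eqref{eq:f} that the object joins $C^+$ exactly when $h_i>0$. All pairs are at home, and the partition encodes time $0$.

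\emph{Anchors in a sweep.} Suppose that all anchors are on their own sides, and let $i$ be an anchor in $C^\pm$. Evaluating $f_i$ at the minimizer for $C^\pm\setminus\{i\}$ gives $T_0(i,C^\pm)=O_S(\varepsilon^2)$. On the other hand, $D_0(C^\mp\cup\{i\})\ge2/M$ and $D_0(C^\mp)=O_S(\varepsilon)$, so $T_0(i,C^\mp)\ge1/M$. Thus the anchors stay. By~\eqref{eq:exact} and~\eqref{eq:f}, every light object has $T_0\ge\varepsilon/2$ in its own cluster. The retained objects are therefore anchors, and the light objects are free to move.

\emph{Light objects in a sweep.} If $C$ contains all $M$ anchors of one side, then ${\bf J}_C={\rm diag}(1,\,1+\delta^{-1}I\{P\in E\})+O_S(\varepsilon)$. Since $\varepsilon=\delta^3$,
\[
{\bm G}^\top{\bf J}_C^{-1}{\bm G}=\varepsilon^2\Big\{|E|^2+\delta^2I\{P\notin E\}\Big(\sum_{j\in E}a_j^\pm\Big)^2+O_S(\delta^3)\Big\}.
\]
Fix a light object $i$, and let $E^\pm$ be the set of the other light objects in $C^\pm$. Applying~\eqref{eq:exact} to $E^\pm$ and $E^\pm\cup\{i\}$, we obtain
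\begin{equation}
\label{eq:H}
H_i:={T_0(i,C^-)-T_0(i,C^+)\over2\varepsilon^2}=h_i+|E^+|-|E^-|+\delta^2\Gamma_i+O_S(\delta^3).
\end{equation}
Here $\Gamma_i=O_S(1)$ for every $i$, and for $i\ne P$,
\begin{equation}
\label{eq:Gamma}
\Gamma_i=\begin{cases}
a_i^+\big(\sum_{j\in E^+}a_j^++a_i^+/2\big),&P\in C^-,\\[2pt]
-a_i^-\big(\sum_{j\in E^-}a_j^-+a_i^-/2\big),&P\in C^+.
\end{cases}
\end{equation}
The object goes to $C^+$ if $H_i\ge\delta^3$ and to $C^-$ if $H_i\le-\delta^3$.

Suppose now that the partition encodes a time $t\le t^*$. Every pair is split, so $|E^+|-|E^-|$ equals $1$ for $i\in C^-$ and $-1$ for $i\in C^+$. The leading terms of~\eqref{eq:H} show that both clock objects move, that the offset objects and the second alarm members stay, and that every exchanged pair of a unit returns home. In these cases $|H_i|\ge1/4$.

It remains to treat the pair of a resting unit. If $t$ is even, then $P\in C^-$, and by Table~\ref{tab:pairs} the sum of $a_j^+$ over all light objects in $C^+$ is
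\[
\sum_\nu u_\nu^0\{s_\nu(t)-1/2\}+o^0+\sum_\nu u_\nu^0/2=Y(t).
\]
If $t$ is odd, then $P\in C^+$, and the sum of $a_j^-$ over all light objects in $C^-$ is likewise $Y(t)$. In both cases,~\eqref{eq:Gamma} equals $(u^\pi/2)\{Y(t)+u^\pi/4\}$ for the first member and the negative of this for the second. For the first member we obtain
\[
H_i={\delta^2\over2}\left\{u^\pi Y(t)-\theta+(u^\pi)^2/4\right\}+O_S(\delta^3).
\]
For the second member, except in an alarm pair, the leading term has the opposite sign. By Lemma~\ref{lem:network}(d), the expression in braces has the sign of $u^\pi Y(t)-\theta$ and absolute value at least $\mu^2/4$. Hence $|H_i|\ge\delta^3$, and these objects leave home exactly when the unit fires at time $t+1$. If $t<t^*$, the new partition encodes time $t+1$.

\emph{Stopping.} If $t^*=\infty$, then $P$ moves in every sweep. If $t^*<\infty$, then after sweep $t^*+1$ all four alarm objects are in $C^+$, and every other pair is split. Every light object now has $|E^+|-|E^-|\ge3$ and $h_i\ge-2$. By~\eqref{eq:H}, all of them go to $C^+$ in the next sweep. The same inequalities keep them there, so the algorithm stops. \qed

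\begin{lem}
\label{lem:data}
Let $K_2$ be a sufficiently large constant. In each of the four versions, regular responses satisfy~\eqref{eq:close} with $\lambda=r\rho^2b''(0)$. Responses drawn from the model are regular with probability at least $0.999$. Regular rational responses can also be constructed deterministically in time polynomial in $S$.
\end{lem}

\noindent
{\bf Proof.} In this proof, $O_\delta(x)$ is bounded by $\delta^{-K}x$ for an absolute constant $K$ that does not depend on $K_2$. Write the intercept as $\rho a$, and put $\eta_l=\rho(a+{\bm v}_{il}^\top{\bm\beta})$ and $\eta_l^*=\rho{\bm v}_{il}^\top{\bm\beta}_i$. Up to an additive constant that cancels in~\eqref{eq:T}, object $i$ contributes $\lambda Q_i$ to the function minimized in $D(C)$, where
\[
Q_i(a,{\bm\beta})={2\over\rho^2b''(0)}\sum_{l=1}^4\left\{b(\eta_l)-b(\eta_l^*)-\bar y_{il}(\eta_l-\eta_l^*)\right\}.
\]
For $|a|\le1$ and $\|{\bm\beta}\|\le\delta^{-6}+1$, both $\eta_l$ and $\eta_l^*$ are $O_\delta(\rho)$. By Taylor's theorem and regularity, the term in braces is $b''(0)(\eta_l-\eta_l^*)^2/2+O_\delta(\rho^3)$. Since $\sum_l{\bm v}_{il}={\bf 0}$ and $\sum_l{\bm v}_{il}{\bm v}_{il}^\top={\bf J}_i+O_\delta(\rho)$, it follows that
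\[
Q_i(a,{\bm\beta})=4a^2+f_i({\bm\beta})+O_\delta(\rho).
\]

By~\eqref{eq:bounds}, the quadratic $\sum_{i\in C}\{4a_i^2+f_i({\bm\beta})\}$ attains its minimum $D_0(C)$ at a point with all $a_i=0$ and $\|{\bm\beta}\|\le\delta^{-6}$. On the unit sphere around that point, it is at least $D_0(C)+\delta^4$. The function $\sum_{i\in C}Q_i(a_i,{\bm\beta})$ is convex and differs from this quadratic by $O_\delta(\rho)$ on the enclosed ball. For large $K_2$, its global minimum is therefore attained inside the ball and equals $D_0(C)+O_\delta(\rho)$. As $D_0(\{i\})=0$, we conclude that
\[
T(i,C)/\lambda=T_0(i,C)+O_\delta(\rho)
\]
uniformly in $i$ and $C$. This proves~\eqref{eq:close} for the three likelihood ratio versions.

For the $F$-test, split ${\rm SSE}$ into pure error and lack of fit. The pure error is $n_0|C\cup\{i\}|\{1+O_\delta(\rho^2)\}$ by regularity. The lack of fit is nonnegative, and it is $O_\delta(r\rho^2)$, as one sees by setting all coefficients to zero. Hence ${\rm SSE}/df=1+O_\delta(\rho^2)$ and $T/{\rm SSE}=O_\delta(\rho^2)$. By~\eqref{eq:F}, $-2\log p=T\{1+O_\delta(\rho^2)\}$. Since $T_0=O_\delta(1)$, we obtain~\eqref{eq:close} again.

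Regularity consists of at most $8N$ conditions. By Chebyshev's inequality, each fails with probability at most a constant times $1/(r\rho^4)=\rho/2$, which proves the second claim. For the third, compute the means $b'(\eta_l^*)$ to within $1/r$. In the Poisson and logistic models, take responses in $\{0,1,2\}$ or $\{0,1\}$, respectively, whose sum is within $2$ of $rb'(\eta_l^*)$. In the normal model, put half of the responses one above the approximate mean and half one below. \qed

\begin{thm}
\label{thm:cycles}
There are constants $c_0,K_0>0$ with the following property. For each of the four versions and infinitely many $N$, there is a model with $N$ objects, two slopes, object-specific designs, $\|{\bm x}_{ij}\|\le1$, $\|{\bm\beta}_i\|\le1$, $\alpha_i=0$ and $n_0\le N^{K_0}$ such that, with probability at least $0.99$ over the responses and the first seed, the algorithm with $k=2$ enters a cycle of at least $2^{c_0N}$ distinct partitions. There are also such models for which, with probability at least $0.99$, it stops but needs at least $2^{c_0N}$ sweeps.
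\end{thm}

\noindent
{\bf Proof.} Take a machine that repeatedly adds one, modulo $2^{\ell-2}$, to a binary counter between its end markers, starting from zero. Apply Lemma~\ref{lem:program} and the construction of Section~\ref{sec:method}. Then $N=\Theta(\ell)$, and $n_0$ is bounded by a fixed power of $N$. The bounds on the slopes and covariates follow from~\eqref{eq:bounds} and the choice of $\rho$. With probability at least $200/201-0.001>0.99$, the first seed is an anchor and the responses are regular. On this event, Lemmas~\ref{lem:sweeps} and~\ref{lem:data} show that the partition after $t$ sweeps encodes time $t$ for all $t$.

Given the data, a sweep is a deterministic map on a finite set, so the run enters a cycle. The partition determines $t\bmod2$ and the states of all units. By Lemma~\ref{lem:network}(a) and (b), it determines the node and the arrays for $t\ge1$. Each of the $2^{\ell-2}$ counter values occurs infinitely often in the run of the machine. By Lemma~\ref{lem:program}, the cycle contains at least $2^{\ell-2}$ partitions.

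For the second claim, let the machine accept when the counter overflows. Then $2^{\ell-2}\le t^*<\infty$, and $P$ moves in each of the first $t^*$ sweeps. \qed

\medskip
There are fewer than $2^N$ partitions into two clusters, so both bounds are optimal up to the constant $c_0$. The next result shows that, unless ${\rm P}={\rm PSPACE}$, no polynomial-time diagnostic can identify exactly the inputs on which the algorithm stops.

\begin{thm}
\label{thm:pspace}
The input consists of a first seed and rational data with two slopes, where each object has a design of full rank and, in the normal model, a positive residual sum of squares. Deciding whether the algorithm with $k=2$ stops is PSPACE-hard in each of the four versions. It is PSPACE-complete in the two normal versions.
\end{thm}

\noindent
{\bf Proof.} Padding a PSPACE-complete language gives a PSPACE-complete language that is decided within the cells of the input~\cite{hopcroft1979}. Replacing rejection by an endless loop gives a machine in our sense. For any input, Lemma~\ref{lem:program}, Section~\ref{sec:method} and the last claim of Lemma~\ref{lem:data} produce regular data in polynomial time. The designs have full rank by~\eqref{eq:bounds} and the choice of $\rho$. Take an anchor as the first seed. By Lemma~\ref{lem:sweeps}, the algorithm stops if and only if the machine accepts.

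In the normal model, $T$ and ${\rm SSE}$ are rational and can be computed in polynomial time. So can the square of~\eqref{eq:F}, because $df$ is at most the number of observations. Each sweep can thus be carried out exactly in polynomial time. The algorithm stops if and only if it does so within $2^N$ sweeps, which can be checked in polynomial space. \qed

\section{Application}
\label{sec:application}

The examples above use unequal information matrices. Suppose instead that all objects share one design in the normal model with known variance, and allow any number of slopes and clusters. Let ${\bm z}_i$ be the standardized least squares slope of object $i$, and let $\bar{\bm z}_C$ be the mean over $C$. Then~\eqref{eq:T} becomes
\begin{equation}
\label{eq:hartigan}
T(i,C)={|C|\over|C|-1}\|{\bm z}_i-\bar{\bm z}_C\|^2\ \ (i\in C),\qquad
T(i,C)={|C|\over|C|+1}\|{\bm z}_i-\bar{\bm z}_C\|^2\ \ (i\notin C).
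\end{equation}
A sweep sends every point to the cluster with the smallest $T$, so it is Hartigan's rule applied to all points at once. Long cycles occur here as well. The role of $P$ is played by large groups of points, which change the sizes of four clusters while leaving their means almost fixed.

\begin{thm}
\label{thm:euclidean}
There is a constant $c_1>0$ such that, for infinitely many $N$, there are $N$ points of norm at most $2$ in $\mathbb{R}^4$, four of which are designated as seeds, with the following property. Starting from the nearest-seed partition, the sweeps based on~\eqref{eq:hartigan} with $k=4$ enter a cycle of at least $2^{N^{c_1}}$ distinct partitions. This holds with or without the rule that each cluster retains a member. It remains true if every point is displaced by at most $N^{-2}$.
\end{thm}

\noindent
{\bf Proof.} Use the network for the endless counter in the proof of Theorem~\ref{thm:cycles}. Add an \emph{offset unit}, which always rests and has the weights $-2o^\pi-\sum_\nu u_\nu^\pi$. Let $U$ be the resulting number of units. With the sum extended to all of them,
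\begin{equation}
\label{eq:centered}
Y(t)=\sum_\nu u_\nu^\pi\{s_\nu(t)-1/2\}.
\end{equation}
As before, let $\delta=S^{-K_1}$ with $K_1$ large and $\varepsilon=\delta^3$. Put $n=1/\varepsilon$.

Write $\mathbb{R}^4=\mathbb{R}^2\times\mathbb{R}^2$, and let ${\bm e}_0,{\bm e}_1$ be the standard basis of $\mathbb{R}^2$. The clusters are indexed by a type $\pi\in\{0,1\}$ and a sign $\sigma$. Cluster $(\pi,\sigma)$ has $n-2U$ anchors at $(\gamma\sigma{\bm e}_\pi,{\bf 0})$, where $\gamma=(n-U)/(n-2U)$. One of them is its seed. Each of the four sign pairs $(\sigma_0,\sigma_1)$ defines an \emph{edge} between the clusters $(0,\sigma_0)$ and $(1,\sigma_1)$. For this edge, put
\[
{\bm w}=\sigma_0{\bm e}_0+\sigma_1{\bm e}_1,\qquad
{\bm d}=\sigma_0{\bm e}_0-\sigma_1{\bm e}_1,\qquad
{\bm v}_\nu=\sigma_0u_\nu^0{\bm e}_0+\sigma_1u_\nu^1{\bm e}_1.
\]
The edge carries $n^2$ \emph{clock points} at $({\bm w}-\varepsilon^2{\bm d},{\bf 0})$. For every unit $\nu$, it also carries the two points
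\[
({\bm w}/2+\chi\zeta_\nu{\bm d},\ \chi\delta{\bm v}_\nu),\qquad\chi=\pm1.
\]
Here $\omega_\nu=1/2+\delta^2\|{\bm v}_\nu\|^2$ and $4\zeta_\nu=-\varepsilon(\omega_\nu+8\delta^2\theta_\nu)$, except that $4\zeta_\nu=-\varepsilon$ for the offset unit. In total, $N=4n+4n^2$.

We claim that the partition after $t$ sweeps has the following form, where $\pi=t\bmod2$. The anchors are in their own clusters, and every other point is in a cluster of its edge. The clock points are in the clusters of type $1-\pi$. On each edge, the point of unit $\nu$ with $\chi=2s_\nu(t)-1$ is in the cluster of type $0$, and its partner is in the cluster of type $1$.

This holds at $t=0$. Indeed, ${\bm w}\perp{\bm d}$, so a point of an edge joins the seed of type $0$ exactly when its coefficient of ${\bm d}$ is positive, and all $\zeta_\nu$ are negative.

Assume the claim at time $t$. The clusters of type $\pi$ have $n$ points, and the others have $n+2n^2$. The vectors ${\bm w}$ of the two edges at a cluster $(\pi',\sigma)$ sum to $2\sigma{\bm e}_{\pi'}$, and the vectors ${\bm v}_\nu$ sum to $2\sigma u_\nu^{\pi'}{\bm e}_{\pi'}$. By the choice of $\gamma$ and~\eqref{eq:centered}, the means of the clusters $(\pi,\sigma)$ and $(1-\pi,\sigma)$ are, up to $O_S(\varepsilon^2)$,
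\[
\big(\sigma{\bm e}_\pi,\ (-1)^\pi4\varepsilon\delta\sigma Y(t){\bm e}_\pi\big)
\qquad\mbox{and}\qquad(\sigma{\bm e}_{1-\pi},{\bf 0}).
\]

An anchor has $T=O_S(\varepsilon^2)$ in its own cluster and $T>1$ elsewhere. Any other point has $1/4<T<3/2$ in the two clusters of its edge and $T>2$ elsewhere. Thus the anchors stay, the retained points are anchors, and the other points choose between the clusters of their edges. A clock point has $T=1+O_S(\varepsilon^2)$ where it is, and $T=1-\varepsilon+O_S(\varepsilon^2)$ in the other cluster of its edge. It therefore moves.

Consider a point of unit $\nu$. Up to $O_S(\varepsilon^2)$, its squared distances to the means of type $0$ and type $1$ are
\[
\omega_\nu-2\chi\zeta_\nu-8\chi\varepsilon\delta^2u_\nu^0Y(t)I\{\pi=0\}
\quad\mbox{and}\quad
\omega_\nu+2\chi\zeta_\nu+8\chi\varepsilon\delta^2u_\nu^1Y(t)I\{\pi=1\}.
\]
Up to $O(\varepsilon^2)$, the factor in~\eqref{eq:hartigan} is $1$ for the large cluster. For the small cluster it is $1+\varepsilon$ if the point belongs to it, and $1-\varepsilon$ otherwise. The statistic for type $1$ minus the statistic for type $0$ is therefore
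\[
\chi\left[4\zeta_\nu+\{1-2s_\nu(t)\}\varepsilon\omega_\nu+8\varepsilon\delta^2u_\nu^\pi Y(t)\right]+O_S(\varepsilon^2).
\]
For a firing unit and for the offset unit, the bracket is below $-\varepsilon/4$. For any other unit, it equals $8\varepsilon\delta^2\{u_\nu^\pi Y(t)-\theta_\nu\}$, whose absolute value is at least $2\varepsilon\delta^2\mu^2$ by Lemma~\ref{lem:network}(d). The bracket dominates the error in both cases. Hence the points follow~\eqref{eq:network}, and the claim holds at time $t+1$.

As in Theorem~\ref{thm:cycles}, the cycle has at least $2^{\ell-2}$ partitions, and $N$ is bounded by a fixed power of $\ell$. All comparisons used above, including the initial ones, have gaps of at least $\varepsilon^2$. Displacing every point by at most $N^{-2}\le\varepsilon^4$ changes each compared quantity by $O(\varepsilon^4)$, so the run is unchanged. \qed

\begin{cor}
\label{cor:smoothed}
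If independent ${\cal N}({\bf 0},N^{-6}{\bf I}_4)$ errors are added to the points of Theorem~\ref{thm:euclidean}, then the sweeps from the same four seeds enter the same cycle with probability at least $1-4/N$.
\end{cor}

\noindent
{\bf Proof.} By Markov's inequality, each error has norm above $N^{-2}$ with probability at most $4N^{-2}$. Take a union bound and apply Theorem~\ref{thm:euclidean}. \qed

\medskip
For comparison, consider points of $[0,1]^d$ perturbed by Gaussian noise with standard deviation $\sigma$, where $N\ge4kd$. Hartigan's one-point method then makes $k^{12kd}\,{\rm poly}(N,k,d,1/\sigma)$ moves in expectation, whichever improving moves are chosen~\cite[Theorem 2]{manthey2023}. After rescaling, this bound is polynomial for the data of Corollary~\ref{cor:smoothed}. The long cycle is thus caused by making the moves simultaneously.

\section{Discussion}
\label{sec:discussion}

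With two clusters, two slopes and unrestricted designs, the sweeps of generalized $k$-means can carry out any linear-space computation. The worst-case period and the worst-case finite running time are both $2^{\Theta(N)}$. In particular, stopping when a partition repeats does not give a polynomial-time algorithm.

These are worst-case results. The sample sizes are large powers of $N$, and we make no claim about how often long cycles occur in practice. The algorithm is run with fewer clusters than the model has. The examples therefore do not address consistency when the true $k$ is supplied. They concern the runs with smaller $k$ that an information criterion also needs. We leave open the case of a single slope, and the case of a common design with $k=2$ or with the initialization of~\cite{zhang2021}.

In the likelihood ratio versions, Hartigan's original update is a simple remedy. Moving one object $i$ from $C$ to $C'$ lowers the total deviance by exactly $T(i,C)-T(i,C')$. If objects are moved one at a time, and only when this difference is at least one, then the number of moves is at most the initial residual deviance.

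\end{document}
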